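\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Cumulative Prospect Theory Meets the Halting Problem:\\ Optimal Control of Delays is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with cumulative prospect theory (CPT) relies on local search, because the CPT-value obeys no Bellman equation. We show that no exact method can take the place of that equation. Consider the number of steps needed to reach a goal in a known, finite, fully observed Markov decision process, valued as a loss with the utility and weights of Tversky and Kahneman. No algorithm can find an optimal first action. Moreover, there is one fixed process in which it is undecidable, given the initial distribution, whether a fixed stationary policy is optimal. For linear utility and semialgebraic weights we obtain a complete classification: the control problem is solvable if and only if the weight is linear near probability zero. Conditional value-at-risk falls on the solvable side, and any curvature at zero, of either sign, makes the problem unsolvable. For discounted returns and analytic weights, curvature at any probability has the same effect.
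\end{abstract}

\section{Introduction}

People judge a service partly by its rare failures. A commuter gives the one very slow trip in a hundred far more than a hundredth of the weight. Cumulative prospect theory (CPT) describes this by passing tail probabilities through a nonlinear weight function \citep{TK}.

\citet{PJFMS} proposed the CPT-value of the return as an objective for reinforcement learning (RL). Their running example is the delay of road users, and their formal example is a stochastic shortest path problem. They estimate the CPT-value from samples and, having no Bellman equation, optimize it by a gradient scheme that converges to stationary points. This leaves a basic question. Can some other method do for CPT what dynamic programming does for expectations? Given a finite model, such a method would name an optimal action, or tell whether the policy in use can be improved.

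\paragraph{Our contributions:}
We prove that there is no such method. This holds already when the return is a travel time, with two actions per state, equal delays at all steps and no discounting.

First, optimality cannot be certified. For the Tversky--Kahneman and Prelec weights, there are a fixed Markov decision process (MDP) and a fixed stationary policy whose optimality is undecidable when only the initial distribution is given as input (Theorem~\ref{thm:cert}).

Second, an optimal first action cannot be computed, even if ties may be broken at will (Theorem~\ref{thm:action}). For the Tversky--Kahneman model this holds for gains as well as losses. In our instances for gains, the problem is a concave maximization over occupancy measures, so local optima are not the cause.

Third, we locate the boundary. With linear utility and a semialgebraic weight, the control problem is solvable exactly when the weight is linear near zero (Theorem~\ref{thm:dich}). The behavior of the weight away from zero is irrelevant. For discounted returns, curvature anywhere suffices for unsolvability (Theorem~\ref{thm:disc}).

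One difficulty is that the rewards carry no information, so a computation has to be written into the tail probabilities of a single hitting time. Another is that the weight is given and cannot be designed, and the resulting values have no closed form. We use two mechanisms, according to the sign of the curvature. A convex objective rewards taking the same action along all histories, so an agent that observes the state acts as if it did not. For a concave objective, we arrange that the first-order optimality conditions execute a counter machine.

Earlier work established weaker forms of hardness. Mean-variance optimization is NP-hard \citep{MT}, as is rank-dependent optimization in decision trees \citep{JS}. \citet{PB24} show that several risk criteria for accumulated rewards of both signs are at least as hard as the Positivity problem, whose decidability is a long-standing question. With nonnegative costs, which is our setting, conditional value-at-risk (CVaR) can be optimized exactly \citep{PB20,Meg}. \citet{LB} give a policy gradient method for CPT, again with convergence to stationary points.

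The nearest work is that of \citet{BCMW}, who approximate the optimal CPT-value of an MDP in exponential time. There are two differences.
\textit{(i)} Their objectives have finitely many outcomes, whereas a travel time has infinitely many.
\textit{(ii)} They set exact computation aside because CPT-values can be irrational. The obstruction found here persists for a quadratic weight and a rational threshold (Remark~\ref{rem:rational}).

Our convex construction reduces from the emptiness problem for probabilistic automata \citep{NH,CL,Rote}, which \citet{MHC} applied to partially observed planning. The idea of hiding the state by constraining distributions in a fully observed MDP appears in \citet{KVAK} and \citet{FKS}. Here there are no constraints, and the given weight must produce that effect. Our concave construction is related to the simulation of machines by saturated linear systems \citep{BBKT}, which \citet{Lof} realizes through one-step quadratic programs. Our optimizer has an infinite horizon, so we must also prevent it from corrupting the computation for a later benefit.

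Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:cert} and~\ref{sec:action} treat certification and control, Section~\ref{sec:disc} treats discounting, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:facts} states the published results that we use, and Appendices~\ref{app:embed}--\ref{app:disc} contain the proofs.

\section{CPT-value of a travel time}\label{sec:model}

The CPT-value of a real random variable $X$ is
\begin{equation}\label{eq:cpt}
\C(X)=\int_0^\infty w^+\big(P(u^+(X)>z)\big)\,dz-\int_0^\infty w^-\big(P(u^-(X)>z)\big)\,dz .
\end{equation}
The weights $w^\pm:[0,1]\to[0,1]$ are continuous and nondecreasing, and they fix $0$ and $1$. The utilities are continuous. The function $u^+$ is nondecreasing and zero on $(-\infty,0]$, while $u^-$ is nonincreasing and zero on $[0,\infty)$. These four functions are always fixed in advance and are never part of the input.

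A \emph{network} is a finite MDP with rational transition probabilities and an absorbing goal that every policy reaches almost surely from every state. Policies may randomize and may use the history. Let $T$ be the number of steps to the goal, and put $G_n=P(T>n)$.

In the \emph{delay problem} the return is $X=-T$, and we write $w=w^-$ and $W=-w$. In the \emph{gain problem} it is $X=T$, and we write $w=w^+$ and $W=w$. Following \citet{TK}, we take the utility proportional to $|x|^\sigma$ with $\sigma>0$. Up to a positive factor, the objective to be maximized is then
\begin{equation}\label{eq:obj}
\C(\pi)=\sum_{n\ge0}d_n\,W(G_n),\qquad d_n=(n+1)^\sigma-n^\sigma .
\end{equation}

\noindent\textbf{Assumption (A1).} $\sum_n d_n w(\theta^n)<\infty$ for every $\theta\in(0,1)$.

\medskip
In any network, $G_n$ decays geometrically, uniformly over policies \citep{BT}. Hence (A1) makes \eqref{eq:obj} converge uniformly. Time-dependent randomized Markov policies form a compact set and produce all attainable sequences $(G_n)$ \citep[Theorem~5.5.1]{Put}. An optimal policy therefore exists.

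The next assumption says that $w$ is curved at zero. A function is \emph{definable} if its graph is first-order definable, with real parameters, from $+$, $\times$, $<$ and $\exp$. This covers all formulas built from arithmetic, powers, exponentials and logarithms.

\medskip
\noindent\textbf{Assumption (A2).} On some interval $(0,p_0)$ we have $w(p)=c_0p+g(p)$, where $c_0=0$ unless $\sigma=1$. The function $g$ is definable and $C^2$, $g'$ does not vanish, and
\[
\lim_{p\downarrow0}\frac{p\,g''(p)}{g'(p)}=\rho-1\quad\text{for a rational }\rho\ge0,\ \rho\ne1 .
\]

\noindent\textbf{Assumption (A2$'$).} (A2) holds and $g$ is semialgebraic.

\medskip
Under (A2), $W''$ has a constant nonzero sign near zero. We speak of the \emph{convex case} if it is positive and of the \emph{concave case} if it is negative.

\begin{remark}[Standard weights]
The Tversky--Kahneman weight
\[
w(p)=p^\eta\big/\big(p^\eta+(1-p)^\eta\big)^{1/\eta}
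\]
with rational $\eta<1$ satisfies (A1) and (A2$'$), with $c_0=0$ and $\rho=\eta$. This includes the parameters $\eta=0.61$, $\eta=0.69$ and $\sigma=0.88$ used in the traffic study of \citet{PJFMS}. The weight $\exp(-(-\ln p)^\eta)$ of \citet{Prelec} satisfies (A1) and (A2) with $c_0=0$ and $\rho=0$, for every $\eta\in(0,1)$. For both families, delays give the convex case and gains give the concave case.
\end{remark}

\begin{remark}[Reference points]
The negative results for delays also hold for $X=T_0-T$, where $T_0$ is a fixed positive integer. It suffices to prepend $T_0$ deterministic steps.
\end{remark}

\begin{remark}[Scope]
Our results concern exact optimality among all policies. Memory is natural here, since CPT-optimal policies can require it \citep{LB}. We make no claim about optimization within a given parametric class. Nor do we exclude approximation of the value: for the standard weights with rational parameters, truncating \eqref{eq:obj} and searching a grid yields an $\epsilon$-optimal policy.
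\end{remark}

\section{Certifying a policy}\label{sec:cert}

Suppose a policy is in place, perhaps as the output of a gradient scheme, and we ask whether it can be improved.

\paragraph{Idea of the construction:}
We divide a trip into rounds. The two actions distribute the chance of arrival differently within a round, and they are calibrated to be almost equally good. Convexity then penalizes taking different actions along different histories. The hidden input-reading process of a probabilistic automaton can now be imitated, and an accepted word earns a small bonus. The two actions tie only asymptotically. We orient the discrepancy in favor of the policy in place, and a competitor makes it negligible by waiting before it spells out its word.

\subsection*{Main result}

\begin{theorem}[\textbf{Optimality is undecidable}]\label{thm:cert}
Assume (A1), (A2) and the convex case. There is a fixed network with actions in $\{0,1\}$ for which the following problem is undecidable: given a rational distribution on its entry states, is the policy $\pi_0$ that always plays $0$ optimal? Moreover, for every such distribution:
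\begin{enumerate}
\item[(i)] no policy that plays $1$ with probability at most $3/4$ after every history is better than $\pi_0$;
\item[(ii)] if $\pi_0$ is not optimal, then it is beaten by a deterministic open-loop policy that departs from it finitely many times, and the first departure can be arbitrarily late.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

By (i), $\pi_0$ is always a local maximum with respect to the action probabilities. The undecidable question is whether this local maximum is global.

\begin{remark}[Rational thresholds]\label{rem:rational}
Take $\sigma=1$ and $w(p)=2p-p^2$ in the delay problem. Then $-\C(\pi)=\E\max(T,T')$, where $T'$ is an independent copy of $T$. In our network, $\C(\pi_0)$ does not depend on the input. It is a finite sum of rational numbers and rational geometric series. Thus it is undecidable whether some policy brings the expected longer of two travel times below a fixed rational number.
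\end{remark}

\section{Finding an optimal action}\label{sec:action}

Fix a start state. An \emph{optimal first action} is one that some optimal policy plays at time $0$ with positive probability. To find one, an algorithm need not detect ties or describe an entire policy.

\paragraph{Idea of the construction:}
In the convex case, the first action chooses between two automata. In the concave case, probability mass accumulates in designated states and serves as a set of counters. We calibrate each round so that the CPT-value is close to a negative sum of squares. Its maximizers fire a counter update exactly when a test on the counters returns zero. The first action decides which of two halting instructions can be recorded.

\subsection*{Main results}

\begin{theorem}[\textbf{Optimal actions are uncomputable}]\label{thm:action}
Assume (A1), together with (A2) in the convex case or (A2$'$) in the concave case. No algorithm returns an optimal first action for every network and start state, even with at most two actions per state.
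\end{theorem}
\begin{proof}
See Appendices~\ref{app:convex} and~\ref{app:concave}.
\end{proof}

\begin{remark}[Learning]
Randomization does not help. Suppose an algorithm halts with an optimal first action with probability at least $3/4$. Run it on all finite strings of coin flips until the halted runs have total probability above $2/3$, and output the action with the larger mass. Wrong answers have mass at most $1/4$, so this is a correct deterministic algorithm. In particular, no RL algorithm identifies an optimal first action with that confidence from a number of samples that is computable from the model.
\end{remark}

A weight is \emph{semialgebraic over $\mathbb Q$} if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients.

\begin{theorem}[\textbf{Dichotomy}]\label{thm:dich}
Let $\sigma=1$ and let $w$ be semialgebraic over $\mathbb Q$. The following holds for both the delay problem and the gain problem.
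\begin{enumerate}
\item[(i)] If $w$ is linear on some interval $[0,p_0]$ with $p_0>0$, then an algorithm computes the optimal value and an optimal policy exactly. The value and the action probabilities are algebraic numbers, and the policy is eventually stationary and deterministic.
\item[(ii)] Otherwise, no algorithm returns an optimal first action for every network and start state.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dich}.
\end{proof}

The CVaR of the delay at a rational level $\alpha$ has weight $\min(p/\alpha,1)$, so it falls under (i). The Tversky--Kahneman weight falls under (ii). It moves to (i) if it is replaced by its chord on $[0,p_0]$, however small the rational $p_0$ is.

\section{Discounted returns}\label{sec:disc}

Fix a rational $\beta\in(0,1)$. Let $X$ be the $\beta$-discounted return of a finite MDP with rational probabilities and rewards. The outcomes can now accumulate at any quantile, so the curvature may lie anywhere. We also allow general utilities and irrational parameters.

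\medskip
\noindent\textbf{Assumption (A3).} On the gain side or on the loss side, the utility is real-analytic and nonconstant on some open interval, and the weight is real-analytic and not affine on some open interval $I$.

\begin{theorem}[\textbf{Discounted control}]\label{thm:disc}
Under (A3), no algorithm returns an optimal first action for \eqref{eq:cpt} in every finite $\beta$-discounted MDP. Suppose further that the weight in (A3) has a point of $I$ where $(w^+)''>0$, or where $(w^-)''<0$, respectively. Then the conclusions of Theorem~\ref{thm:cert} hold for a fixed $\beta$-discounted MDP.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The absence of a Bellman equation for CPT reflects a limit on all algorithms. Even for the travel time in a known finite model, optimal actions cannot be computed and optimality cannot be certified. For linear utility and semialgebraic weights, the cause is precisely the nonlinear weighting of arbitrarily small probabilities. General finite-time guarantees for CPT control must therefore settle for less than identifying optimal actions, for example near-optimal value.

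Three cases remain open. Our travel-time results do not cover irrational exponents $\rho$ or Prelec weights for gains. We also do not know whether exact optimization over stationary policies is decidable for the Tversky--Kahneman weight.

\appendix
\section*{Appendix}

\section{Background}\label{app:facts}

A \emph{probabilistic automaton} consists of two rational stochastic matrices $M_0,M_1$, a rational initial distribution $\nu$ and a set of accepting states. Call it \emph{nonempty} if $\nu M_{a_1}\cdots M_{a_\ell}$ gives the accepting states mass greater than $1/4$ for some binary word $a_1\dots a_\ell$.

A \emph{machine} is a finite program with two counters, both initially zero. An increment instruction adds one to a counter and jumps. A branching instruction decrements a counter and jumps if that counter is positive, and otherwise jumps elsewhere. There are two halting instructions, $H_0$ and $H_1$.

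\begin{fact}[\citealp{Minsky,Rogers}]\label{f:insep}
No algorithm outputs a bit for every machine and outputs $j$ whenever the machine halts at $H_j$.
\end{fact}

\begin{fact}[\citealp{Rote}, Theorems 1, 3 and 7]\label{f:pfa}
(a) There are fixed $M_0,M_1$ and a fixed accepting state for which nonemptiness is undecidable, given $\nu$.
(b) From a machine one can compute a probabilistic automaton that is nonempty if and only if the machine halts.
\end{fact}

\begin{fact}[\citealp{Wilkie}]\label{f:omin}
The real exponential field is o-minimal. In particular, a definable function on a half-line is eventually monotone and eventually of constant sign.
\end{fact}

\begin{fact}[Puiseux, Tarski; see \citealp{BPR}]\label{f:sa}
(a) A semialgebraic function with limit $0$ at $0^+$ equals a convergent series $\sum_{k\ge1}c_kp^{k/N}$ for small $p>0$, for some positive integer $N$.
(b) Given a continuous function, semialgebraic over $\mathbb Q$, on a nonempty rational polytope, one can compute its maximum and a maximizer as real algebraic numbers.
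\end{fact}

\section{Embedding a controlled chain in the tail of the travel time}\label{app:embed}

A \emph{core} is a finite controlled Markov chain with actions in $\{0,1\}$ and a rational substochastic kernel. The missing mass stops the chain. Steps of the core are called \emph{rounds}. Under a given policy, let $\mu_t(z,a)$ be the probability that round $t\ge0$ is reached with state $z$ and action $a$.

A \emph{profile} is a family of rational numbers
\[
1=b_0(z,a)\ge b_1(z,a)\ge\dots\ge b_K(z,a)=q,
\]
where $q\in(0,1)$ does not depend on $(z,a)$. We call the indices $i$ \emph{slots}.

Given also an integer $n_0\ge1$ and a rational $h\in(0,1)$, we build a network. A trip starts with a lead-in of $n_0$ steps, during which the initial core state is stored. The first of these steps goes to the goal with probability $1-h$, and the others are deterministic. Round $t$ starts at time $n_t=n_0+tK$ in a core state $z$, where an action $a$ is chosen. The round lasts $K$ steps and offers no further choice. Its $i$th step goes to the goal with probability $1-b_i(z,a)/b_{i-1}(z,a)$. If the trip survives step $K$, that step ends in a state drawn from the core kernel, with the missing mass sent to the goal.

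We also use a \emph{network with a choice}. It has a single start state, at which action $j\in\{0,1\}$ draws the stored core state from a distribution $\nu_j$. In this version $\mu_t$ includes the average over $j$.

\begin{lemma}\label{lem:embed}
Every policy reaches the goal almost surely, $G_n$ is independent of the policy for $n<n_0$, and
\begin{equation}\label{eq:embed}
G_{n_t+i}=hq^t\sum_{z,a}\mu_t(z,a)\,b_i(z,a),\qquad t\ge0,\quad 0\le i<K .
\end{equation}
\end{lemma}
\begin{proof}
A history that survives to the start of a round carries the same information as the core history, together with the first action if there is a choice. So the policies of the network and of the core correspond. Within a round, the first $i$ survival probabilities multiply to $b_i(z,a)$. Each completed round thus contributes the factor $q$, whatever its state and action, and the lead-in contributes $h$. Summing over core histories gives \eqref{eq:embed}, which tends to zero.
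\end{proof}

\section{Proofs for the convex case}\label{app:convex}

\subsection{The automaton core}

Given a probabilistic automaton, a core state consists of an automaton state and one of four modes. The core starts in mode \textsf{idle}, with the automaton state drawn from $\nu$.
\begin{itemize}
\item In \textsf{idle}, action $0$ changes nothing and action $1$ leads to \textsf{ready}.
\item In \textsf{ready}, action $0$ leads to \textsf{read} and action $1$ leads to \textsf{done}.
\item In \textsf{read}, action $a$ updates the automaton state by $M_a$ and leads to \textsf{ready}.
\item The mode \textsf{done} is never left.
\end{itemize}
Define a signal $f(z,a)$ that is zero except when action $1$ is taken in \textsf{ready}. There it is $3/4$ if the automaton state is accepting and $-1/4$ otherwise. Put
\[
m_t=\sum_z\mu_t(z,1),\qquad y_t=\sum_{z,a}\mu_t(z,a)f(z,a).
\]
Then $|y_t|\le m_t$, and each trajectory has at most one nonzero signal. Under an open-loop action sequence the modes are deterministic. In that case, if the automaton is empty, $y_t\le0$ for all $t$.

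\begin{proposition}\label{prop:convex}
Let $(\gamma_t)$ be positive, summable and nonincreasing, with $\inf_t\gamma_{t+1}/\gamma_t>0$. Suppose that
\begin{equation}\label{eq:phipsi}
\C(\pi)-\C(\pi_0)=\sum_{t\ge0}\big[\Phi_t(m_t)+\Psi_t(y_t)\big],
\end{equation}
where $\Phi_t$ on $[0,1]$ and $\Psi_t$ on $[-1,1]$ are convex $C^2$ functions that vanish at $0$. Suppose also that, for some $c>0$,
\begin{equation}\label{eq:H1}
\Phi_t''\ge8\gamma_t,\qquad \Phi_t(1)\le0,\qquad \Phi_t(1)=o(\gamma_t),\qquad c\gamma_t\le\Psi_t'\le\gamma_t .
\end{equation}
Then $\pi_0$ is optimal if and only if the automaton is empty, and parts (i) and (ii) of Theorem~\ref{thm:cert} hold.
\end{proposition}

\begin{proof}
The function $\Phi_t(m)-4\gamma_tm^2$ is convex. With \eqref{eq:H1}, this gives
\begin{equation}\label{eq:upper}
\Phi_t(m)\le-4\gamma_t\,m(1-m),\qquad \Psi_t(y)\le\gamma_t\max(y,0).
\end{equation}
If $m_t\le3/4$, the $t$th term of \eqref{eq:phipsi} is at most $-\gamma_tm_t+\gamma_tm_t=0$. This proves (i).

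Suppose the automaton is empty, and let $\pi$ be any policy. Let $\omega_t$ be a most likely action in round $t$, and let $\varepsilon_t=\min(m_t,1-m_t)$ be the probability of the other action. By \eqref{eq:upper},
\[
\sum_t\Phi_t(m_t)\le-2\sum_t\gamma_t\varepsilon_t .
\]
Couple a core trajectory under $\pi$ with one under the open-loop sequence $\omega$, so that they agree until the first round $\tau$ in which their actions differ. Then $P(\tau=t)\le\varepsilon_t$. Let $f_t$ and $f_t'$ be their signals. We have $f_t=f'_t$ for $t<\tau$, and $\E f'_t\le0$. Also, $\sum_t|f_t|\le1$ and $\sum_t|f_t'|\le1$. With the convention $\gamma_\infty=0$,
\[
\sum_t\Psi_t(y_t)\le\E\sum_{t\ge\tau}\gamma_t|f_t-f_t'|\le2\,\E\gamma_\tau\le2\sum_t\gamma_t\varepsilon_t .
\]
Adding the two bounds gives $\C(\pi)\le\C(\pi_0)$.

Suppose instead that $a_1\dots a_\ell$ is accepted with probability $1/4+y$, where $y>0$. Play the open-loop sequence
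\[
0^t\;1\;0a_1\;0a_2\cdots0a_\ell\;1\;0^\infty .
\]
Its improvement over $\pi_0$ is at least
\[
c\,y\,\gamma_{t+2\ell+1}-\sum_{s=t}^{t+2\ell+1}|\Phi_s(1)| .
\]
As $t\to\infty$ with the word fixed, the first term is at least a positive multiple of $\gamma_t$ and the sum is $o(\gamma_t)$. The improvement is therefore positive for all large $t$, which also proves (ii).
\end{proof}

\subsection{Calibrating a round}

\begin{lemma}\label{lem:convex}
Assume (A1), (A2) and the convex case. There are $n_0$, $h$ and a profile, depending on $(z,a)$ only through $a$ and $f(z,a)$, such that the hypotheses of Proposition~\ref{prop:convex} hold for every automaton.
\end{lemma}

\begin{proof}
Choose a positive integer $N$ with $N\rho\in\mathbb Z$. Put $x_j=2^{-Nj}$ and $\Lambda(x)=\int_1^x v^{\rho-1}dv$. The three equations
\[
\sum_{j=1}^4k_j=0,\qquad\sum_{j=1}^4k_jx_j=0,\qquad\sum_{j=1}^4k_j\Lambda(x_j)=0
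\]
have rational coefficients, after dividing the last by $\ln2$ if $\rho=0$. So they have a nonzero integer solution. Let $b^0$ list each $x_j$ with multiplicity $\max(k_j,0)$, and let $b^1$ list it with multiplicity $\max(-k_j,0)$. Sort both lists in nonincreasing order. They have a common length $k\ge1$, they differ in every position, and
\begin{equation}\label{eq:tie}
\sum_ib_i^0=\sum_ib_i^1,\qquad\sum_i\Lambda(b_i^0)=\sum_i\Lambda(b_i^1).
\end{equation}

Set $K=k+3$, $\zeta_1=x_4/2$, $\zeta_2=x_4/4$ and $q=x_4/8$. For a rational $0<\epsilon\le x_4/16$, define the profile by
\[
b_i(z,a)=b_i^a\quad(1\le i\le k),\qquad b_{k+1}=\zeta_1+\epsilon f,\qquad b_{k+2}=\zeta_2-\epsilon f .
\]
Take $n_0=t_0K$ and $h=q^{t_0}$, with $t_0$ chosen last, and write $s=t_0+t$. Put $b_i(m)=(1-m)b_i^0+mb_i^1$. By \eqref{eq:embed}, equation \eqref{eq:phipsi} holds with $\Phi_t=\bar\Phi_s$ and $\Psi_t=\bar\Psi_s$, where
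\begin{align*}
\bar\Phi_s(m)&=\sum_{i=1}^kd_{sK+i}\big[W(q^sb_i(m))-W(q^sb_i^0)\big],\\
\bar\Psi_s(y)&=d_{sK+k+1}\big[W(q^s(\zeta_1+\epsilon y))-W(q^s\zeta_1)\big]
+d_{sK+k+2}\big[W(q^s(\zeta_2-\epsilon y))-W(q^s\zeta_2)\big].
\end{align*}
Both functions are convex for large $s$. The linear part $c_0p$ contributes to neither. Indeed, if $c_0\ne0$ then $d_n\equiv1$, and the linear terms cancel by \eqref{eq:tie} and by the opposite signs of $\epsilon y$.

Integrating the limit in (A2) shows that, as $p\downarrow0$ and uniformly for $x\in[q,1]$,
\[
\frac{g'(px)}{g'(p)}\to x^{\rho-1},\qquad\frac{p\,g''(px)}{g'(p)}\to(\rho-1)x^{\rho-2}.
\]
Also $d_{n+1}/d_n\to1$. Let $\Gamma_s=d_{sK}\,q^s|g'(q^s)|$. Using \eqref{eq:tie} and $W''>0$, we obtain the following limits as $s\to\infty$, uniformly in $m$ and $y$:
\begin{align*}
\bar\Phi_s(1)/\Gamma_s&\to\pm\sum_i\big[\Lambda(b_i^1)-\Lambda(b_i^0)\big]=0,\\
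\bar\Phi_s''(m)/\Gamma_s&\to|\rho-1|\sum_i(b_i^1-b_i^0)^2\,b_i(m)^{\rho-2},\\
\bar\Psi_s'(y)/(\epsilon\Gamma_s)&\to|\rho-1|\int_{\zeta_2-\epsilon y}^{\zeta_1+\epsilon y}x^{\rho-2}\,dx .
\end{align*}
The last two limits lie between positive constants that do not depend on $\epsilon$.

As a function of the real variable $s$, $\bar\Phi_s(1)$ is definable. By Fact~\ref{f:omin} its sign is eventually constant. Exchanging $b^0$ and $b^1$ reverses the sign, so we may assume that $\bar\Phi_s(1)\le0$ for large $s$.

Next, $\Gamma_{s+1}/\Gamma_s\to q^\rho>0$. Moreover, $\Gamma_s$ is of the same order as
\[
d_{sK}\,|g(q^s)-g(q^{s+1})|\le d_{sK}\big(w(q^s)+|c_0|q^s\big),
\]
which is summable by (A1). Being positive and definable, $\Gamma_s$ is then eventually nonincreasing by Fact~\ref{f:omin}.

Put $\gamma_t=c_1\Gamma_{t_0+t}$. Choosing $c_1$ small, then $\epsilon$ small, and then $t_0$ large gives all the hypotheses. None of these choices involves the automaton.
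\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cert}}
Apply Lemma~\ref{lem:convex} to the automaton of Fact~\ref{f:pfa}(a). The network is fixed. Its entry states are the first lead-in states that store an \textsf{idle} core state, and $\nu$ is the distribution on them. Proposition~\ref{prop:convex} gives all the claims. \qed

\subsection*{Proof of Theorem~\ref{thm:action} in the convex case}
Given a machine and $j\in\{0,1\}$, replace $H_{1-j}$ by an infinite loop and apply Fact~\ref{f:pfa}(b). The resulting automaton $\mathcal A_j$ is nonempty exactly when the machine halts at $H_j$. Build a network with a choice in which first action $j$ starts the core of $\mathcal A_j$, calibrated by Lemma~\ref{lem:convex}. Playing $0$ in every round has the same value after either first action. We measure improvements from this value.

Suppose the machine halts at $H_j$. By Proposition~\ref{prop:convex}, the best improvement is some $\Delta>0$ after first action $j$, and it is $0$ after first action $1-j$. The right side of \eqref{eq:phipsi} is convex in $(m_t,y_t)_{t\ge0}$. Hence a policy that starts with $j$ with probability $\xi$ improves by at most $\xi\Delta$. Every optimal policy therefore has $\xi=1$. An algorithm for optimal first actions would contradict Fact~\ref{f:insep}. \qed

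\section{Proofs for the concave case}\label{app:concave}

\subsection{The counter core}

Encode a configuration of a machine as a vector $\chi$, consisting of the two counters and of indicators $\chi_\ell$ of the current instruction $\ell$. A \emph{gate} consists of an affine test $L(\chi)$ and an update vector. We use the following gates.
\begin{itemize}
\item Every instruction $\ell$ has a gate with test $1-\chi_\ell$. For an increment, the update moves the indicator and adds one to the counter. For a branching instruction, it moves the indicator to the successor for a positive counter and subtracts one from the counter. For $H_0$ and $H_1$ it is zero.
\item A branching instruction $\ell$ on counter $c$ has a second gate, with test $1-\chi_\ell+c$. Its update adds one to $c$ and moves the indicator from the successor for $c>0$ to the successor for $c=0$.
\end{itemize}
One step of the machine adds to $\chi$ the updates of all gates whose test is zero. Number the gates $k=1,\dots,R$. Let $L^*_{t,k}$ be the value of test $k$ after $t$ steps, and put $v^*_{t,k}=1\{L^*_{t,k}=0\}$. The counters are at most $t$, so $L^*_{t,k}\in\{0,\dots,t+1\}$.

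For arbitrary $v_{t,k}\in[0,1]$, let $L_{t,k}$ be the value of test $k$ at the vector obtained from the initial configuration by adding each update $k'$ with weight $\sum_{s<t}v_{s,k'}$. The updates have entries in $\{-1,0,1\}$, so
\begin{equation}\label{eq:L}
|L_{t,k}-L^*_{t,k}|\le2\sum_{s<t}D_s,\qquad\text{where } D_s=\sum_k|v_{s,k}-v^*_{s,k}| .
\end{equation}

The core has a \emph{source} and two \emph{stores}, labelled $0$ and $1$, for each gate. It starts uniformly on the sources. At a source, action $a$ stays with probability $1/2$ and moves to store $a$ of the same gate with probability $1/2$. At a store, either action stays with probability $1/2$ and otherwise stops the core.

Measure mass in round $t$ by $\bar\mu_t=R\,2^t\mu_t$. Under every policy, each source has mass $1$ and its two stores have total mass $t$. Let $v_{t,k}\in[0,1]$ be the mass that plays $1$ at source $k$. Let $r_{t,k}\in[0,t]$ be the mass that plays $1$ at its two stores. Markov policies attain every such pair $(v,r)$. Store $1$ of gate $k$ has mass $\sum_{s<t}v_{s,k}$. It follows that each of the $2R$ signals
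\[
y^1_{t,k}=1+v_{t,k},\qquad y^2_{t,k}=4-v_{t,k}-4L_{t,k}+4r_{t,k}
\]
equals $\sum_{z,a}\bar\mu_t(z,a)f(z,a)$ for an integer-valued function $f$ that does not depend on $t$. Constant terms are supplied by the mass of a source. If $B$ bounds all these $|f|$, the signals lie in
\[
I_t=[-RB(t+1),\,RB(t+1)].
\]

\begin{proposition}\label{prop:concave}
Let $0<\gamma_{t+1}\le\gamma_t/(200R)$ for all $t$, and put
\[
\mathcal F(v,r)=\sum_{t\ge0}\gamma_t\sum_{k=1}^R\big[\phi^1_{t,k}(y^1_{t,k})+\phi^2_{t,k}(y^2_{t,k})\big].
\]
Suppose that each $\phi=\phi^j_{t,k}$ is $C^2$ on $I_t$ and satisfies
\begin{equation}\label{eq:H2}
\phi(0)=0,\qquad|\phi'(0)|\le\tfrac1{20},\qquad|\phi''-1|\le\tfrac1{20}.
\end{equation}
Then $\mathcal F$ attains its minimum, and every minimizer has $v=v^*$.
\end{proposition}

\begin{proof}
All series below converge absolutely, since $\gamma_t$ decays geometrically and the other factors grow polynomially. By \eqref{eq:H2}, each $\phi$ is convex and $|\phi'(y)-y|\le(1+|y|)/20$.

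Fix $v=v^*$, and let $r^*_{t,k}\in[0,t]$ minimize the only term in which it occurs. Let $\alpha^1_{t,k}$ and $\alpha^2_{t,k}$ be the derivatives of $\phi^1_{t,k}$ and $\phi^2_{t,k}$ at the signals of $(v^*,r^*)$. We drop the indices and distinguish two cases.

If $v^*=1$, then $L^*=0$, $y^1=2$ and $y^2=3+4r$. Hence $r^*=0$, $\alpha^1\le2.15$ and $2.8\le\alpha^2\le3.2$.

If $v^*=0$, then $y^1=1$, so $\alpha^1\ge0.9$. As $r$ varies, $y^2$ ranges over $[4-4L^*,\,4-4L^*+4t]$. This interval contains $0$, because $1\le L^*\le t+1$. The derivative of a convex function on an interval has its least absolute value at a minimizer. Hence $|\alpha^2|\le0.05$.

In both cases,
\[
(\alpha^1-\alpha^2)(v-v^*)\ge0.65\,|v-v^*|\quad\text{for all }v\in[0,1],\qquad|\alpha^2|\le3.2 .
\]
The choice of $r^*$ also gives $\alpha^2(r-r^*)\ge0$ for all $r\in[0,t]$. Bounding each $\phi$ below by its tangent and using \eqref{eq:L}, we get
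\begin{align*}
\mathcal F(v,r)-\mathcal F(v^*,r^*)
&\ge\sum_t\gamma_t\sum_k\big[(\alpha^1-\alpha^2)(v-v^*)-4\alpha^2(L-L^*)+4\alpha^2(r-r^*)\big]_{t,k}\\
&\ge0.65\sum_t\gamma_tD_t-26R\sum_sD_s\sum_{t>s}\gamma_t
\ \ge\ \frac12\sum_t\gamma_tD_t .
\end{align*}
The last step uses $\sum_{t>s}\gamma_t\le\gamma_s/(199R)$.
\end{proof}

\subsection{Calibrating a round}

\begin{lemma}\label{lem:concave}
Assume (A2$'$) and the concave case. Given a machine, one can compute a profile, $h$ and $n_0$ such that $\C=\mathrm{const}-\mathcal F$, with $\mathcal F$ as in Proposition~\ref{prop:concave}.
\end{lemma}

\begin{proof}
By Fact~\ref{f:sa}(a), we have $\rho>0$, and there are $A\ne0$ and $\tau>0$ such that
\[
g'(p)=Ap^{\rho-1}\big(1+O(p^\tau)\big),\qquad g''(p)=A(\rho-1)p^{\rho-2}\big(1+O(p^\tau)\big).
\]
Let $K=8R+1$ and $x_i=2^{-Ni}$, where $N$ is a positive integer with $N\rho\in\mathbb Z$. Split the slots $1,\dots,8R$ into groups of four, one group for each signal. In each group choose rational numbers $e_i$, not all zero, with
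\begin{equation}\label{eq:cancel}
\sum_ie_i=0,\qquad\sum_ie_ix_i^{\rho-1}=0,\qquad\sum_ii\,e_ix_i^{\rho-1}=0 .
\end{equation}
This is possible because the coefficients are rational. Rescale by a rational factor so that $\sum_ie_i^2x_i^{\rho-2}$ is within $1/40$ of $1$.

Choose a rational $0<q<x_{8R}/2$ with $2q^\rho\le1/(200R)$. For a slot in the group of the signal $f$, put $b_i=x_i+\delta Re_if$. This is a profile for all small rational $\delta>0$. If the signal has value $y$ in round $t$, then \eqref{eq:embed} reads
\begin{equation}\label{eq:pt}
G_{n_t+i}=p_t\,(x_i+\delta_te_iy),\qquad p_t=hq^t\,\frac{t+1}{2^t},\qquad\delta_t=\frac{\delta}{t+1}.
\end{equation}
Slot $0$ does not depend on the policy. Thus $\C=\mathrm{const}-\mathcal F$, where
\[
\gamma_t=|A(\rho-1)|\,d_{n_t}p_t^\rho\delta_t^2,\qquad
\phi(y)=-\frac1{\gamma_t}\sum_id_{n_t+i}\big[W(p_t(x_i+\delta_te_iy))-W(p_tx_i)\big],
\]
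and the sum runs over the group. We verify the hypotheses using $p_{t+1}\le qp_t$ and the expansion
\[
d_{n+i}/d_n=1+(\sigma-1)i/n+O(n^{-2}),\qquad0\le i\le K .
\]
The implied constants may depend on the machine. They do not depend on $t$, $\delta$, $h$ or $n_0$.

Since $W''<0$ near zero,
\[
\phi''(y)=\sum_ie_i^2\,(x_i+\delta_te_iy)^{\rho-2}\big(1+O(1/n_0+h^\tau)\big).
\]
On $I_t$ we have $|\delta_ty|\le\delta RB$. Fix $\delta$ small enough. Then $|\phi''-1|\le1/20$ for all $t$, provided $h$ is small and $n_0$ is large.

In $\phi'(0)$, the linear part $c_0p$ contributes nothing: either $c_0=0$, or $d_n\equiv1$ and $\sum_ie_i=0$. What remains is
\[
|\phi'(0)|=\frac1{|\rho-1|\,\delta_t}\Big|\sum_ie_ix_i^{\rho-1}\Big(1+\frac{(\sigma-1)i}{n_t}+O(n_t^{-2}+p_t^\tau)\Big)\Big|
=O\Big(\frac{t+1}{\delta}\big(n_t^{-2}+p_t^\tau\big)\Big),
\]
by \eqref{eq:cancel}. Now $(t+1)n_t^{-2}\le1/n_0$ and $(t+1)p_t^\tau\le h^\tau\sup_t(t+1)q^{\tau t}$. Hence $|\phi'(0)|\le1/20$ for all $t$, again provided $h$ is small and $n_0$ is large.

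For large $n_0$ we also have $d_{n_t+K}\le2d_{n_t}$, so $\gamma_{t+1}/\gamma_t\le2q^\rho\le1/(200R)$.

Finally, $w$ and $\sigma$ are fixed. The choices above use only $\rho$ and finitely many rational bounds for their expansions, which can be built into the algorithm. All the choices are therefore computable from the machine.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:action} in the concave case}
Take two copies of the counter core. In copy $j$, remove action $1$ at the source of the gate $H_{1-j}$. Build a network with a choice in which first action $j$ starts copy $j$, and give both copies the calibration of Lemma~\ref{lem:concave}. Adding the masses over the two copies gives a pair $(v,r)$ in the same ranges as before, and $\C=\mathrm{const}-\mathcal F(v,r)$. If the first action is $j$ with probability $\xi_j$, then each source of copy $j$ has mass $\xi_j$. Hence $v_{t,H_j}\le\xi_j$ for all $t$.

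Suppose the machine halts at $H_j$. Then $v^*_{t,H_{1-j}}=0$ for all $t$, so the minimum of $\mathcal F$ is attainable with first action $j$. By Proposition~\ref{prop:concave}, every optimal policy has $v=v^*$. Since $v^*_{t,H_j}=1$ for some $t$, it has $\xi_j=1$. Fact~\ref{f:insep} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

By Fact~\ref{f:sa}(a), $w$ has a Puiseux expansion at zero. In particular, (A1) holds.

\emph{(ii)} Let $c_0$ be the coefficient of $p$ in that expansion, and put $g(p)=w(p)-c_0p$. As $w$ is not linear near zero, $g$ has a leading term with a positive rational exponent $\rho\ne1$. So (A2$'$) holds, and Theorem~\ref{thm:action} applies whatever the sign of the curvature.

\emph{(i)} Let $w(p)=c_0p$ on $[0,p_0]$. We may take $p_0$ rational, and then $c_0$ is algebraic. By finite-horizon dynamic programming, find $N\ge1$ with $\max_\pi G_N\le p_0$. Then
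\[
\C(\pi)=\sum_{n<N}W(G_n)\ \pm\ c_0\,\E\max(T-N,0),
\]
with the plus sign for gains. Given the distribution $\lambda$ of the state at time $N$, the best value of the last term is $\sum_s\lambda(s)V(s)$. Here $V$ is the optimal value of an ordinary shortest path problem with reward $\pm c_0$ per step. It is $c_0$ times a computable rational vector, and a computable stationary deterministic policy attains it \citep{BT}.

The attainable state-action distributions at times $0,\dots,N-1$ form a rational polytope, defined by the flow equations. Both $\lambda$ and $G_0,\dots,G_{N-1}$ are linear on this polytope. It remains to maximize a continuous function on it that is semialgebraic over $\mathbb Q$, and Fact~\ref{f:sa}(b) applies. Normalizing the maximizing distributions gives the decision rules up to time $N-1$. The stationary policy is used afterwards. \qed

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

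\paragraph{Reduction to a travel time.}
On the gain side put $u=u^+$ and $\tilde w=w^+$. On the loss side put $u=-u^-$ and $\tilde w(p)=-w^-(1-p)$. By (A3), there are rational numbers $x^*\ne0$ and $p^*\in(0,1)$ near which $u$ and $\tilde w$ are analytic, with $u'(x^*)>0$ and $\tilde w''(p^*)\ne0$. Under the additional hypothesis of the theorem we can take $\tilde w''(p^*)>0$. Fix a small rational $\lambda>0$. For $X$ with values in $[x^*-\lambda,x^*]$, a change of variables in \eqref{eq:cpt} gives
\[
\C(X)=\mathrm{const}+\int_{x^*-\lambda}^{x^*}\tilde w\big(P(X>x)\big)\,u'(x)\,dx .
\]

Take a network from Appendix~\ref{app:embed}. With probability $p^*$, divert its first transition to a new state that is never left, so that $T=\infty$. Pay $\lambda(1-\beta)$ at every step before the goal, and pay an extra $x^*-\lambda$ at the first step. Then $X=x^*-\lambda\beta^T$. In terms of the tails $G_n$ of the original network, $\C=\mathrm{const}+\sum_nd_nW(G_n)$, where now
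\[
W(p)=\tilde w\big(p^*+(1-p^*)p\big),\qquad d_n=u(x^*-\lambda\beta^{n+1})-u(x^*-\lambda\beta^n).
\]
We have $W'(p)=c_0+\kappa p+O(p^2)$, where $\kappa$ has the sign of $\tilde w''(p^*)$. After a positive rescaling, $d_n=\beta^nD(\beta^n)$ with $D$ analytic at zero and $D(0)=1$.

It remains to replace Lemmas~\ref{lem:convex} and~\ref{lem:concave}. Use the levels $x_i=2^{-i}$. After choosing $q$ below half the last level, append slots of constant level $q$ until $\beta^K\le q/4$. For a group of slots with $\sum_i\beta^ie_i=0$, put
\[
F(y)=\sum_id_{n+i}\,W\big(p(x_i+\delta e_iy)\big).
\]
For small $p$ and large $n$, uniformly over bounded $\delta y$,
\begin{align}
F'(y)&=\beta^np^2\delta\,\Big[\kappa\sum_i\beta^ie_i(x_i+\delta e_iy)+O(p+\beta^n/p)\Big],\label{eq:d1}\\
F''(y)&=\beta^np^2\delta^2\Big[\kappa\sum_i\beta^ie_i^2+O(p+\beta^n)\Big].\label{eq:d2}
\end{align}
Call the group \emph{balanced} if also $\sum_i\beta^ie_ix_i=0$. Any three slots carry a nonzero rational balanced vector $e$.

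\paragraph{The case $\kappa<0$.}
Use the counter core. Give each signal a balanced group, scaled so that $\sum_i\beta^ie_i^2$ is within $1/40$ of $1$. Take $q\le1/(200R)$ and $b_i=x_i+\delta Re_if$ with $\delta$ small, so that \eqref{eq:pt} holds. Put $\gamma_t=|\kappa|\beta^{n_t}p_t^2\delta_t^2$ and $\phi=-(F-F(0))/\gamma_t$, where $F$ is taken with $(n,p,\delta)$ replaced by $(n_t,p_t,\delta_t)$.

Then $\gamma_{t+1}\le q\gamma_t$. By \eqref{eq:d2}, $|\phi''-1|\le1/20$ for small $h$ and large $n_0$. By \eqref{eq:d1}, uniformly in $t$,
\[
|\phi'(0)|=O\Big(\frac{p_t}{\delta_t}+\frac{\beta^{n_t}}{p_t\delta_t}\Big)=O\Big(\frac h\delta+\frac{\beta^{n_0}}{h\delta}\Big).
\]
This is at most $1/20$ if we choose $h$ small and then $n_0$ large. The choices are computable, as in Lemma~\ref{lem:concave}. So Proposition~\ref{prop:concave} applies, and the argument at the end of Appendix~\ref{app:concave} is unchanged.

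\paragraph{The case $\kappa>0$.}
Use the automaton core, with $n=sK$ and $p=q^s$ for $s=t_0+t$. Put $\Gamma_s=\beta^{sK}q^{2s}$. The error terms in \eqref{eq:d1} and \eqref{eq:d2} tend to zero as $s\to\infty$.

Let slots $1,2,3$ form a balanced group, with $b_i=x_i+\delta e_i(2a-1)$ for a fixed small $\delta$. Put $\bar\Phi_s(m)=F(2m-1)-F(-1)$. By \eqref{eq:d2}, $\bar\Phi_s''/\Gamma_s$ tends to a positive constant. By \eqref{eq:d1}, $F'/\Gamma_s$ tends uniformly to an odd function on $[-1,1]$. Hence $\bar\Phi_s(1)=o(\Gamma_s)$.

For slots $4$ and $5$ take $(e_4,e_5)=(\beta,-1)$ and $b_i=x_i+\epsilon e_if$. Let $\bar\Psi_s=F-F(0)$, with $F$ formed for this group and with $\epsilon$ in place of $\delta$. Here $\sum_i\beta^ie_ix_i=\beta^5(x_4-x_5)>0$. So, by \eqref{eq:d1}, the limit of $\bar\Psi_s'/(\epsilon\Gamma_s)$ lies between positive constants that are independent of small $\epsilon$. By \eqref{eq:d2}, $\bar\Psi_s$ is convex for large $s$.

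For large $s$, $\bar\Phi_s(1)$ is an absolutely convergent power series in $\beta^{Ks}$ and $q^s$. Collecting equal bases writes it as $\sum_jC_j\theta_j^s$, with $\theta_j$ strictly decreasing to zero. Either all $C_j$ vanish, or the first nonzero term eventually dominates. So the sign is eventually constant. Replacing $e$ by $-e$ in the first group if necessary, we have $\bar\Phi_s(1)\le0$ for large $s$.

Put $\gamma_t=c_1\Gamma_{t_0+t}$, and choose $c_1$ small, then $\epsilon$ small, and then $t_0$ large. The hypotheses of Proposition~\ref{prop:convex} now hold for every automaton. The two arguments at the end of Appendix~\ref{app:convex} give both claims of the theorem. \qed

\end{document}
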